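# Rate of convergence for some coarse mesh approximations of variational inequalities with arbitrary obstacles

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct coarse problems for the obstacle problem for the Laplacian whose accuracy does not depend on the obstacle. The obstacle may be arbitrarily rough, thin or two-sided, the domain is any bounded open set in $\mathbb R^d$, $d\ge2$, and the load is any function with a prescribed bound. The coarse problems at resolution $H$ are assembled once, from the solutions for $O(1/H)$ constant loads. The first replaces the obstacle by a monotone law relating local averages of the displacement and of the reaction. It gives the local averages of the solution with error $O(H)$ in the maximum norm, and so does a lattice version with spacing of order $H^{1+\varepsilon}$. A constraint decomposition turns the solution of the first problem into an admissible function with error $O(H)$ in the maximum norm and $O((H|\log H|)^{1/2})$ in the energy norm. The same energy estimate holds for a conforming quadratic program with $O(H^{-d-1})$ unknowns. For the first and the last of these problems, the powers of $H$ cannot be improved.

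*Mathematics Subject Classification:* 65N55, 65N15, 65K15, 35J86, 35B27

## 1 Introduction

In this work, we ask what should replace an obstacle on a mesh that is too coarse to resolve it. We give an answer for the Laplacian with bounded loads. The error estimates depend neither on the obstacle nor on the shape of the domain.

The question arises in every multilevel method for obstacle problems, and Tai [22] singles it out as the main difficulty of the two-level method. His constraint decomposition, like monotone multigrid and later methods [15, 4], takes minima or maxima over coarse patches. This keeps the iterates admissible, but it treats a spike of negligible capacity like a wall. The resulting estimates deteriorate with the fine mesh, and sharp mesh-dependent bounds have recently been proved by Park [21]. Solvers of nearly linear complexity also exist [8]. All these methods return to the fine mesh for every new load.

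The classical error estimate on a given mesh requires a regular obstacle [14]. Rough obstacles behave differently, since a sequence of obstacles may act in the limit like a reaction term [7, 9]. The general form of the limits was found in [11, 2], and random obstacles are studied in [6, 12]. These results give no rate. Rates for such limits are known under structural assumptions such as periodicity, see for example [17].

For linear equations with rough coefficients, there are coarse spaces whose accuracy requires no separation of scales [20, 19]. Their construction relies on superposition. For variational inequalities one can instead sample the loads [16], but a load resolved at the scale $H$ has about $H^{-d}$ parameters, so exhaustive sampling has exponential cost. We know of no earlier coarse problem with an algebraic error bound that is uniform over all obstacles.

We show that it is enough to sample one parameter, the value of a constant load. The main contributions are the following.

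- **The coarse obstacle.** At each point, plot the averaged reaction against the averaged displacement under constant loads, the averages being taken at the scale $H$. The plot is a monotone graph. The semilinear equation with this graph gives the averaged solution for every bounded load with error $O(H)$ in the maximum norm. So does a convex lattice problem with $O(H^{-d-\varepsilon})$ unknowns, for any fixed $\varepsilon>0$ (Theorem 2).
- **Recovery of the fine scales.** Gluing the constant-load solutions with the coarse nodal basis gives an admissible function with error $O(H)$ in the maximum norm and $O((H|\log H|)^{1/2})$ in $H^1$. Minimizing over a coarse constraint decomposition with $O(H^{-d-1})$ unknowns gives the same $H^1$ accuracy (Theorems 3 and 4).
- **Stability.** Two obstacles that respond alike to constant loads respond alike to all bounded loads, with a universal Hölder estimate (Corollary 1).
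- **Sharpness.** For the semilinear equation and for the coarse constraint set, the powers of $H$ are attained by one fixed continuous obstacle (Theorem 5).

Several ideas are borrowed. Dal Maso and Garroni [10] showed that the limit of linear Dirichlet problems in perforated domains is determined by the solution for one constant load. Our coarse obstacle is a nonlinear and quantitative counterpart of their formula. Multiplying precomputed solutions by a partition of unity is standard for linear problems [3, 13], and decomposing the constraint set in this way follows [22]. Lemma 1 is of Lewy–Stampacchia type [18], and Lemma 2 is a familiar kind of consequence of the two-phase monotonicity formulas [1, 5, 23]. The main new step is Theorem 1: the averaged reaction is a monotone function of the averaged displacement, up to $O(H)$, whatever the load.

The problem and the algorithms are given in Sect. 2. Theorem 1 is proved in Sect. 3 and applied in Sect. 4. The constraint decomposition is analysed in Sect. 5, and Sect. 6 contains the lower bounds.

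## 2 The obstacle problem and the algorithms

### 2.1 The obstacle problem

Let $d\ge2$. We write $B_r(x)$ for open balls, $B_r=B_r(0)$ and $B=B_1$. After scaling, the domain lies in $B$ and the loads are bounded by one. A *load* will always mean a measurable function on $\mathbb R^d$ with $|f|\le1$. Functions in $H_0^1(B)$ are extended by zero.

The constraint set $K\subset H_0^1(B)$ is assumed to be nonempty and closed, and to satisfy

$$v,w\in K,\quad \zeta\in H_0^1(B),\quad \min(v,w)\le\zeta\le\max(v,w)\quad\Longrightarrow\quad\zeta\in K. \tag{1}$$

Such a set is convex. Condition (1) holds for

$$K=\{v\in H_0^1(\Omega):\ \psi_1\le v\le\psi_2\},$$

where $\Omega\subset B$ is any open set and $\psi_1,\psi_2$ are any extended real functions. The inequalities may be imposed almost everywhere, or quasi everywhere as for thin obstacles.

With $a(v,w)=\int\nabla v\cdot\nabla w\,dx$, let $u_f$ be the solution of

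$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)-(f,v). \tag{2}$$

The distribution $\lambda_f=\Delta u_f+f$ on $\mathbb R^d$ is called the *reaction*. For all $v\in K$,

$$\langle\lambda_f,v-u_f\rangle\le0,\qquad F(v)-F(u_f)=\tfrac12|v-u_f|_1^2-\langle\lambda_f,v-u_f\rangle. \tag{3}$$

Here $|\cdot|_1$ is the $H^1$ seminorm. We write $\|\cdot\|_{0,q}$ for the $L^q$ norm and $z^\pm=\max(\pm z,0)$. The positive constants $c,C,C_0,C_1$ depend only on $d$ and on the integer $p$ and the mesh shape constant of Sect. 2.3. In particular, they are independent of $K$, $f$ and $H$.

### 2.2 Comparison of solutions and reactions

**Lemma 1** *Let $f,g$ be loads and $z=u_f-u_g$. Then*

$$a(z,\zeta)\le(f-g,\zeta)\quad\text{for all }\zeta\in H_0^1(B)\text{ with }-z^-\le\zeta\le z^+, \tag{4}$$

$$\Delta z^++(f-g)1_{\{z>0\}}\ge0\ \text{ in }\mathbb R^d,\qquad z\le\frac{1}{2d}\|(f-g)^+\|_{0,\infty}. \tag{5}$$

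*If $f\ge g$, then $u_f\ge u_g$ and $\lambda_f\ge\lambda_g$. Moreover, there is a nonnegative measure $\sigma$ on $B_3$, of mass $4|B_3|$ and independent of $f,g$, such that*

$$|\lambda_f-\lambda_g|\le\sigma\ \text{ in }B_3,\qquad|\Delta z|\le\sigma. \tag{6}$$

*Proof.* By (1), both $u_f-\zeta$ and $u_g+\zeta$ belong to $K$. Adding the two variational inequalities gives (4).

Take $\zeta=\min(z^+,\eta\varphi)$, where $\eta>0$ and $0\le\varphi\in C_c^\infty(\mathbb R^d)$. Dropping a nonnegative term, we get

$$\int_{\{z^+>\eta\varphi\}}\nabla z\cdot\nabla\varphi\le\int(f-g)\min(z^+/\eta,\varphi).$$

Letting $\eta\to0$ proves the first part of (5). The second part follows by comparing $z^+\in H_0^1(B)$ with a multiple of $1-|x|^2$.

If $f\ge g$, then (5) with $f$ and $g$ interchanged gives $z\ge0$. Hence $\lambda_f-\lambda_g=\Delta z^++f-g\ge0$.

Consequently $\lambda_{-1}\le\lambda_f\le\lambda_1$ for every load, where the indices $\pm1$ denote constant loads. Let $\sigma$ be the restriction to $B_3$ of

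$$\lambda_1-\lambda_{-1}+2=\Delta(u_1-u_{-1})+4.$$

Since all solutions vanish outside $B$, this measure has mass $4|B_3|$ and satisfies (6). □

In particular $|z|\le1$, and (4) with $\zeta=z$ gives $|z|_1\le C$.

### 2.3 The algorithms

Let $0<H\le1/2$ and $n=\lceil1/H\rceil$. The only information about $K$ that the algorithms use is

$$U_k=u_{t_k},\qquad\Lambda_k=\Delta U_k+t_k,\qquad t_k=-1+2k/n,\quad k=0,\dots,n.$$

By Lemma 1,

$$0\le U_k-U_{k-1}\le1/n\le H,\qquad\Lambda_{k-1}\le\Lambda_k,\qquad U_0\le u_f\le U_n. \tag{7}$$

For real $\theta\in[0,n]$, define $U_\theta\in K$ by linear interpolation between consecutive integers.

Fix an integer $p>d$. Let $\rho$ be the multiple of $((1-|x|^2)^+)^p$ with integral one, and put

$$\rho_H(x)=H^{-d}\rho(x/H),\qquad\bar g=\rho_H*g.$$

For each $x$, join the points $(\bar U_k(x),\bar\Lambda_k(x))$, $k=0,\dots,n$, by segments, and attach a horizontal half-line at each end. By (7), this is a maximal monotone graph $\beta(x,\cdot)$. It is our coarse obstacle.

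Let $\mathcal T_H$ be a conforming simplicial mesh covering $\bar B$, all of whose elements meet $\bar B$. We assume that the elements have diameter at most $H/4$ and inradius at least a fixed multiple of $H$. The mesh need not fit the domain. Denote its nodes, including the boundary nodes, by $x_i$, and the nodal basis functions by $\phi_i$.

If $v_i\in K$, then $\sum_i\phi_iv_i$ lies between $\min_iv_i$ and $\max_iv_i$, so it belongs to $K$ by (1). Thus $K=\sum_i\phi_iK$ is a constraint decomposition. Its coarse version is

$$K_H=\sum_i\phi_i\operatorname{conv}\{U_0,\dots,U_n\}\subset K. \tag{8}$$

**Algorithm 1**

1. *Find $v\in H_0^1(B_2)$ such that*
$$-\Delta v+\beta(x,v)\ni\bar f\quad\text{a.e. in }B_2. \tag{9}$$
2. *At each node, choose $\theta_i\in[0,n]$ to minimize $|\bar U_{\theta_i}(x_i)-v(x_i)|$, and set*
$$w=\sum_i\phi_iU_{\theta_i}\in K_H. \tag{10}$$

Write $\beta(x,\cdot)=\partial G(x,\cdot)$ with $G(x,0)=0$. The function $G$ is continuous in $x$, and convex and uniformly Lipschitz in its second argument. Hence (9) characterizes the unique minimizer of $\frac12a(v,v)+\int G(x,v)-(\bar f,v)$. Since $\Delta v$ is bounded, $v$ is continuous.

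For the lattice version, put $\kappa=\rho_{H/4}$ and $\alpha=(2d)^{-1}\int|y|^2\kappa\,dy=cH^2$. Convolving $\kappa-\delta_0$ with the fundamental solution shows that

$$\kappa-\delta_0=\alpha\Delta\gamma,$$

where $\gamma$ is a radial probability density, supported in $\bar B_{H/4}$ and positive inside. Put $\tilde g=\gamma*\bar g$. Define $\tilde\beta$ as we defined $\beta$, but from the points $(\bar U_k(x),\tilde\Lambda_k(x))$. Let

$$h=\frac{H^{1+3/p}}{4d},\qquad\Delta_hv(x)=\frac{h^d}{\alpha}\sum_{y\in h\mathbb Z^d}\kappa(y)\bigl(v(x+y)-v(x)\bigr).$$

**Algorithm 2**

1. *Find a function $v$ on $h\mathbb Z^d$, vanishing outside $B_2$, such that*
$$-\Delta_h(v-\bar U_0)+\tilde\beta(x,v)\ni\tilde f+\Delta\tilde U_0\quad\text{on }h\mathbb Z^d\cap B_2. \tag{11}$$
2. *Using a mesh $\mathcal T_H$ whose nodes are lattice points, define $w$ as in Algorithm 1.*

The operator $-\Delta_h$ is symmetric and positive definite on these lattice functions. Thus (11) is also a strictly convex minimization problem. It has $O(H^{-d(1+3/p)})$ unknowns, and $p$ may be taken as large as we wish.

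**Algorithm 3** *Find the minimizer $u_H$ of $F$ over $K_H$.*

This is a convex quadratic program over a product of simplices, with $O(H^{-d-1})$ unknowns. Its matrix, with entries $a(\phi_iU_k,\phi_jU_l)$, does not depend on $f$.

## 3 Two estimates for differences of solutions

Let $z=u_f-u_g$. By (5), the functions $z^\pm+|x|^2/d$ are subharmonic. We define $z^\pm$ at every point as the limit of their averages over small balls. They are then upper semicontinuous, and

$$z^\pm(x)\le\frac1{|B_r|}\int_{B_r(x)}z^\pm+r^2. \tag{12}$$

We use the theorem of Caffarelli, Jerison and Kenig [5], in the form for Sobolev functions proved in [23]. If $w_1,w_2\in H^1(B)$ are nonnegative, $\Delta w_j\ge-1$ and $w_1w_2=0$ a.e., then for $0<r<1$,

$$\prod_{j=1}^2\frac1{r^2}\int_{B_r}\frac{|\nabla w_j|^2}{|x|^{d-2}}\le C\Bigl(1+\sum_{j=1}^2\int_B\frac{|\nabla w_j|^2}{|x|^{d-2}}\Bigr)^2. \tag{13}$$

For translates of $z^\pm/2$, the right-hand side is at most $C$. To see this, test $\Delta(w_j^2)\ge2|\nabla w_j|^2-1$ with a cutoff of $(|x|^2+\eta^2)^{1-d/2}$ and let $\eta\to0$.

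**Lemma 2** *There is a constant $C_0$ such that*

$$z^+(x)\,z^-(x')\le C_0|x-x'|^2\qquad\forall x,x'\in\mathbb R^d. \tag{14}$$

*Proof.* Let $M^\pm(r)$ be the supremum of $z^\pm$ over $B_r(x)$, and put $P(r)=r^{-2}M^+(r)M^-(r)$. It suffices to bound $P$. Clearly $P(r)\le4$ for $r\ge1/2$.

Let $r<1/2$, and let $a^\pm\le1$ be the mean values of $z^\pm$ over $B_{2r}(x)$. By (12), $M^\pm(r)\le2^da^\pm+r^2$.

If one of $z^\pm$ is positive on at most the fraction $2^{-d-3}$ of $B_{2r}(x)$, then $M^\pm(r)\le M^\pm(2r)/8+r^2$ for that sign. Hence $P(r)\le P(2r)/2+1$.

Otherwise each of $z^\pm$ vanishes on at least this fraction of the ball. Poincaré's inequality and (13) then give $a^+a^-\le Cr^2$, so $P(r)\le C$. Induction over dyadic ranges of $r$ completes the proof. □

This explains why constant loads suffice. Given a ball of radius $r$, we can choose a constant load $t$, by continuity, so that $(u_f-u_t)^+$ and $(u_f-u_t)^-$ have the same supremum on the ball. Then $|u_f-u_t|\le2\sqrt{C_0}\,r$ there. The next theorem gives the corresponding information on the reactions.

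**Theorem 1** *There is a constant $C_1$ such that, for all loads $f,g$ and all $x$,*

$$\bar u_f(x)\le\bar u_g(x)-C_1H\quad\Longrightarrow\quad\bar\lambda_f(x)\le\bar\lambda_g(x)\ \text{ and }\ \tilde\lambda_f(x)\le\tilde\lambda_g(x).$$

*Proof.* Define

$$\zeta(y)=H^{-1}(u_f-u_g)(x+Hy),\qquad q(y)=H(f-g)(x+Hy),\qquad A=-\int\rho\,\zeta.$$

We must prove the two inequalities when $A$ is large. We have $|q|\le1$, and $\zeta$ satisfies (14). By (5),

$$\mu=\Delta\zeta^--q1_{\{\zeta<0\}}$$

is a nonnegative measure. Moreover,

$$H(\bar\lambda_f-\bar\lambda_g)(x)=L-N,\qquad L=\int\zeta^+\Delta\rho+\int_{\{\zeta\ge0\}}q\rho,\qquad N=\int\rho\,d\mu.$$

In the same way $H(\tilde\lambda_f-\tilde\lambda_g)(x)=\tilde L-\tilde N$, with $\rho$ replaced by a fixed $C^2$ kernel that is supported in $\bar B_{5/4}$ and positive on $\bar B$. In particular $\tilde N\ge cN$.

Since $\int\rho\zeta^-\ge A$, we have $\zeta^-\ge A$ somewhere in $B$. Therefore, for $A\ge1$,

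$$\zeta^+\le9C_0/A\ \text{ in }B_2,\qquad L\le C,\qquad\tilde L\le C. \tag{15}$$

Regarding $\rho$ as a function of the radius, we also have

$$N=\int_0^1(-\rho'(r))\,\mu(B_r)\,dr\ge c\int_{1/2}^1(1-r)^{p-1}\mu(B_r)\,dr. \tag{16}$$

Let $m(r)$ be the mean value of $\zeta^-$ over $\partial B_r$. By Jensen's formula and $|q|\le1$,

$$\Bigl|m(r_2)-m(r_1)-\int_{r_1}^{r_2}\frac{\mu(B_r)}{|\partial B_r|}\,dr\Bigr|\le1,\qquad0<r_1<r_2\le1. \tag{17}$$

*Case 1: $m(1/2)\le A/2$.* From (16) and (17),

$$A\le\int\rho\zeta^-\le m(1/2)+1+CN.$$

Thus $N,\tilde N\ge c(A/2-1)$. In view of (15), both inequalities hold for large $A$.

*Case 2: $m(1/2)>A/2$.* Now $m(r)\ge A/2-1$ for $r\ge1/2$. Put $b=2^{-d-3}A$, which we may assume to be at least one, and define

$$S=\{y\in B:\ \zeta^-(y)<b(1-|y|)\},\qquad I=\int_S(1-|y|)^{p-1}dy.$$

We shall prove that $N\ge cbI$ and $L\le CI$.

Let $0<s<1$ and $r=1-s/2$, and let $\mathcal G$ be the Green operator of $-\Delta$ in $B_r$. The Poisson–Jensen formula reads

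$$\zeta^-=\xi-\mathcal G\mu-\mathcal G(q1_{\{\zeta<0\}})\quad\text{in }B_r,$$

where $\xi\ge0$ is harmonic and $\xi(0)=m(r)$. On the sphere $|y|=1-s$, Harnack's inequality and the maximum principle give

$$\xi\ge2^{-d}s\,m(r)\ge(4b-\tfrac14)s,\qquad|\mathcal G(q1_{\{\zeta<0\}})|\le\frac{r^2-|y|^2}{2d}\le\frac s4.$$

Hence $\mathcal G\mu\ge2bs$ on $S\cap\partial B_{1-s}$.

On the other hand, the integral over $\partial B_{1-s}$ of the Green function with pole $y'$ is

$$(1-s)^{d-1}\int_{\max(1-s,|y'|)}^rt^{1-d}\,dt\le s/2.$$

It follows that $\mu(B_{1-s/2})\ge4b\,|S\cap\partial B_{1-s}|$, the right-hand side being a surface measure. Inserting this into (16) gives $N\ge cbI$.

To estimate $L$, note that $\{\zeta\ge0\}\cap B\subset S$ up to a null set. Therefore

$$L\le C\int_S\zeta^+(y)(1-|y|)^{p-2}dy+CI. \tag{18}$$

The set $S$ is open, so it meets each ray $\{r\omega:0<r<1\}$, $|\omega|=1$, in disjoint open intervals. Let $(r_0,r_1)$ be one of them. We claim that

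$$\zeta^+(r\omega)\le C_0(1-r_0)/b\qquad\text{for }r_0<r<r_1.$$

If $r_0=0$, this follows from (15). If $r_0>0$, then $\zeta^-(r_0\omega)\ge b(1-r_0)$, and it follows from (14). In addition,

$$(1-r_0)\int_{r_0}^{r_1}(1-r)^{p-2}r^{d-1}dr\le2^{d+1}\int_{r_0}^{r_1}(1-r)^{p-1}r^{d-1}dr.$$

Indeed, restrict the last integral to the first half of the interval, parametrized by $r'=(r_0+r)/2$. Then $1-r'\ge(1-r_0)/2$, $1-r'\ge1-r$ and $r'\ge r/2$.

Summing over the intervals and integrating over $\omega$, we obtain $L\le CI$ from (18). Thus $L\le N$ for large $A$. Together with Case 1, this proves the first inequality of the theorem with some constant $C_1'$.

It remains to prove the second inequality in Case 2. For $|y'|\le1/4$, we have $\rho(y'-y)\ge c$ on the shell $1/2\le|y|\le5/8$. Hence, for large $A$,

$$(\rho*\zeta)(y')\le9C_0/A-c(A/2-1)\le-C_1'.$$

The first inequality therefore holds at every point of $B_{H/4}(x)$. Averaging it with the weight $\gamma$ gives the second. □

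## 4 Convergence analysis for the coarse obstacle

From now on, we write $u=u_f$.

**Theorem 2** *Assume that $K$ satisfies the conditions of Sect. 2.1 and that $|f|\le1$. The solution of (9) satisfies $\bar U_0\le v\le\bar U_n$ and*

$$\|\bar u-v\|_{0,\infty}\le(C_1+1)H,\qquad|\bar u-v|_1\le CH^{1/2}. \tag{19}$$

*The solution of (11) satisfies $|\bar u-v|\le CH$ at every lattice point.*

*Proof.* We first show that, for $\xi\in\beta(x,s)$,

$$\begin{aligned}s>\bar u(x)+(C_1+1)H\quad&\Longrightarrow\quad\xi\ge\bar\lambda_f(x),\\ s<\bar u(x)-(C_1+1)H\quad&\Longrightarrow\quad\xi\le\bar\lambda_f(x).\end{aligned} \tag{20}$$

In the first case, let $k$ be the largest index with $\bar U_k(x)<s$. It exists by (7), and $\xi\ge\bar\Lambda_k(x)$ by monotonicity. If $k=n$, then $\bar\Lambda_k\ge\bar\lambda_f$ by Lemma 1. If $k<n$, then $\bar U_k(x)\ge s-H>\bar u(x)+C_1H$, and Theorem 1 gives the same conclusion. The second case is symmetric. The same proof gives (20) for $\tilde\beta$ and $\tilde\lambda_f$.

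Let $v$ solve (9), and put $\epsilon=\bar u-v\in H_0^1(B_2)$. Then

$$\Delta\epsilon=\bar\lambda_f-\xi,\qquad\xi(x)\in\beta(x,v(x)).$$

By (20), $\Delta\epsilon\ge0$ where $\epsilon>(C_1+1)H$. Testing with $(\epsilon-(C_1+1)H)^+$ shows that this set is empty. The lower bound follows in the same way.

Both $\xi$ and $\bar\lambda_f$ lie between $\bar\Lambda_0$ and $\bar\Lambda_n$, so

$$|\Delta\epsilon|\le\bar\sigma\quad\text{in }B_2. \tag{21}$$

Hence $|\epsilon|_1^2\le\|\epsilon\|_{0,\infty}\int\bar\sigma\le CH$, which proves (19).

Where $v>\bar U_n$, we have $\xi=\bar\Lambda_n$ and so $\Delta(v-\bar U_n)=1-\bar f\ge0$. This set is therefore empty. Similarly $v\ge\bar U_0$.

We turn to (11). Let $z=u-U_0$, so that $|z|\le1$. The derivatives of order $p$ of the function $y\mapsto\kappa(y)(\bar z(x+y)-\bar z(x))$ have $L^1$ norm at most $CH^{-p}$. Since $p>d$, Poisson's summation formula shows that its lattice sum, with weight $h^d$, differs from its integral by at most $C(h/H)^p\le CH^3$. The integral is $\alpha\Delta\tilde z(x)$. Thus $|\Delta_h\bar z-\Delta\tilde z|\le CH$, and $\epsilon=\bar u-v$ satisfies

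$$|\Delta_h\epsilon-(\tilde\lambda_f-\xi)|\le CH,\qquad\xi(x)\in\tilde\beta(x,v(x)),\quad x\in h\mathbb Z^d\cap B_2.$$

By (20), $\Delta_h\epsilon\ge-CH$ on the set where $\epsilon>(C_1+1)H$, and this set lies in $B_2$. Since $\Delta_h|x|^2\ge c$, we can choose $C'$ so that $\Delta_h(\epsilon+C'H|x|^2)>0$ there. The maximum of $\epsilon+C'H|x|^2$ over $h\mathbb Z^d\cap B_3$ is then attained outside this set. This gives $\epsilon\le CH$, and the lower bound is symmetric. □

**Corollary 1** *Let $K$ and $K'$ both satisfy the conditions of Sect. 2.1, with solutions $u_f$ and $u_f'$. If $\|u_t-u_t'\|_{0,1}\le\delta\le1$ for all constants $t\in[-1,1]$, then*

$$\|u_f-u_f'\|_{0,1}\le C\delta^{1/(d+3)}\qquad\text{for all }f\text{ with }|f|\le1.$$

*Proof.* We may assume that $\delta$ is positive and, by (5), small. Choose $H=C\delta^{1/(d+3)}\le1/2$ so that $|\bar U_k-\bar U_k'|\le H$ and $|\bar\Lambda_k-\bar\Lambda_k'|\le H$ for all $k$. Put $e=u_f-u_f'$.

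Suppose that $\bar e(x)>(2C_1+2)H$. By (7), there is a largest $k$ with $\bar U_k(x)\le\bar u_f(x)-C_1H$, and it satisfies $k<n$ and $\bar U_k'(x)\ge\bar u_f'(x)+C_1H$. Applying Theorem 1 to both sets gives

$$\Delta\bar e(x)\ge\bar\Lambda_k(x)-\bar\Lambda_k'(x)\ge-H.$$

The maximum principle and symmetry now yield $|\bar e|\le CH$. Finally, $|e-(U_0-U_0')|_1\le C$, so $\|e-\bar e\|_{0,1}\le CH+2\delta$. □

## 5 A constrained interpolation and the decomposition of $K$

The function $u$ may have no regularity beyond $H^1$. Nevertheless, it can be approximated at a uniform rate by admissible functions with one parameter per coarse node.

**Theorem 3** *Assume that $K$ satisfies the conditions of Sect. 2.1 and that $|f|\le1$. Let $\theta_i\in[0,n]$ be such that the numbers $\epsilon_i=\bar u(x_i)-\bar U_{\theta_i}(x_i)$ satisfy $|\epsilon_i|\le C_2H$. Then $w=\sum_i\phi_iU_{\theta_i}$ satisfies*

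$$\|u-w\|_{0,\infty}\le CH,\qquad F(w)-F(u)\le CH|\log H|+C\Bigl|\sum_i\epsilon_i\phi_i\Bigr|_1^2. \tag{22}$$

*Here $C$ also depends on $C_2$, and the last seminorm is taken over the mesh.*

*Proof.* Put $z_i=u-U_{\theta_i}$, $e=u-w=\sum_i\phi_iz_i$ and $D_i=B_{H/2}(x_i)$. The balls $D_i$ have bounded overlap, and $\phi_i$ is supported in $\bar B_{H/4}(x_i)$. By (3),

$$F(w)-F(u)=\tfrac12|e|_1^2+\langle\lambda_f,e\rangle.$$

*Step 1: the maximum norm.* Let $z=u-U_k$, where $k$ is $\lfloor\theta_i\rfloor$ or $\lceil\theta_i\rceil$. By (7) and (14), we have at $x_i$

$$(\rho_H*|z|)^2=\bar z^{\,2}+4(\rho_H*z^+)(\rho_H*z^-)\le CH^2.$$

Since $\rho_H\ge cH^{-d}$ on $B_{3H/4}$, inequality (12) with $r=H/4$ gives $|z|\le CH$ in $D_i$. The function $z_i$ is a convex combination of two such functions. Hence

$$|z_i|\le CH\quad\text{in }D_i, \tag{23}$$

and the first part of (22) follows.

*Step 2: the reaction term.* With the same $z$, condition (1) gives $U_k+\phi_iz\in K$. Thus $\langle\Lambda_k,\phi_iz\rangle\le0$. Applying (6) to mollifications of $\phi_iz$, we get

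$$\langle\lambda_f,\phi_iz\rangle\le\langle\lambda_f-\Lambda_k,\phi_iz\rangle\le CH\sigma(D_i).$$

Taking convex combinations and summing over $i$ gives $\langle\lambda_f,e\rangle\le CH$.

*Step 3: most of the $z_i$ are nearly affine.* Define

$$m_i=\int(H+|y-x_i|)^{-d}\,d\sigma(y),\qquad\text{so that}\qquad\sum_iH^dm_i\le C|\log H|. \tag{24}$$

We claim that there is a vector $p_i$ such that $g_i=z_i-\epsilon_i-p_i\cdot(x-x_i)$ satisfies

$$|g_i|\le CH\ \text{ in }D_i,\qquad\int_{D_i}|g_i|\le CH^{d+2}m_i. \tag{25}$$

If $Hm_i\ge1$, take $p_i=0$ and use (23).

Otherwise, write $z_i=E*\Delta z_i$. Here $E$ is the fundamental solution, taken as $(2\pi)^{-1}\log(|x|/H)$ if $d=2$. By (6), the part of $\Delta z_i$ in $B_{2H}(x_i)$ contributes a function whose $L^1$ norm over $B_H(x_i)$ is at most $CH^2\sigma(B_{2H}(x_i))$. The remaining part contributes a function whose second derivatives are bounded by $Cm_i$ in $B_H(x_i)$. Hence there is an affine function $\ell$ with

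$$\int_{B_H(x_i)}|z_i-\ell|\le CH^{d+2}m_i.$$

Averaging with $\rho_H$ gives $|\epsilon_i-\ell(x_i)|\le CH^2m_i$, so $p_i=\nabla\ell$ satisfies the second part of (25). Together with (23) and $Hm_i<1$, this implies $|p_i|\le C$, and the first part follows.

Let $\chi\in C_c^\infty(D_i)$ be a standard cutoff, equal to one on $B_{H/4}(x_i)$. Then

$$|\chi g_i|_1^2=\int g_i^2|\nabla\chi|^2-\langle\Delta z_i,\chi^2g_i\rangle\le CH^{-2}\int_{D_i}g_i^2+CH\sigma(D_i).$$

By (25), the right-hand side is at most $CH^{d+1}m_i$. Thus (24) gives

$$\sum_i\int_{B_{H/4}(x_i)}\bigl(H^{-2}g_i^2+|\nabla g_i|^2\bigr)\le CH|\log H|. \tag{26}$$

*Step 4: neighbouring slopes are close.* Put $y_k=U_k-U_{k-1}\ge0$, $\eta=H/n$ and

$$\Gamma=\sum_{k=1}^n\frac{|\nabla y_k|^2}{y_k+\eta}.$$

The function $\eta\log(1+y_k/\eta)$ lies between $0$ and $y_k$. Using it in (4), and using $y_k\le1/n$, we obtain

$$\int\Gamma\le\sum_{k=1}^n\frac2n\int_B\log(1+y_k/\eta)\le2|B|\log(1+1/H). \tag{27}$$

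Let $x_i,x_j$ be vertices of an element $\tau$. Up to sign, $z_i-z_j=\sum_ks_ky_k$ with constants $0\le s_k\le1$. By the Cauchy–Schwarz inequality and (23),

$$|\nabla(z_i-z_j)|^2\le\Bigl(\sum_ks_k(y_k+\eta)\Bigr)\Gamma\le(|z_i-z_j|+H)\,\Gamma\le CH\,\Gamma\quad\text{in }\tau.$$

Since $p_i-p_j=\nabla(z_i-z_j)-\nabla g_i+\nabla g_j$, estimates (26) and (27) give

$$\sum_{\tau\in\mathcal T_H}|\tau|\max_{x_i,x_j\in\bar\tau}|p_i-p_j|^2\le CH|\log H|. \tag{28}$$

*Step 5: the energy norm.* We have

$$e=\sum_i\phi_ig_i+\sum_i\epsilon_i\phi_i+\sum_i\phi_i\,p_i\cdot(x-x_i).$$

The first sum is estimated by (26). Because $\sum_i\phi_i(x)(x-x_i)=0$, the gradient of the last sum is bounded on each element by $C\max|p_i-p_j|$. It is therefore estimated by (28). This proves (22). □

**Theorem 4** *Assume that $K$ satisfies the conditions of Sect. 2.1 and that $|f|\le1$. The admissible functions $w$ produced by Algorithms 1 and 2 satisfy*

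$$\|u-w\|_{0,\infty}\le CH.$$

*The function $w$ produced by Algorithm 1 and the function $u_H$ produced by Algorithm 3 satisfy*

$$|u-w|_1+|u-u_H|_1\le C\,(H|\log H|)^{1/2}.$$

*Proof.* The value $\bar u(x_i)$ lies in $[\bar U_0(x_i),\bar U_n(x_i)]$, and $\bar U_{\theta_i}(x_i)$ is the point of this interval nearest to $v(x_i)$. Hence $|\epsilon_i|\le CH$ by Theorem 2, and the first estimate follows from Theorem 3.

For Algorithm 3, choose $\theta_i$ with $\epsilon_i=0$, which is possible by (7) and continuity. The resulting function belongs to $K_H$. By (3) and (22),

$$\tfrac12|u-u_H|_1^2\le F(u_H)-F(u)\le CH|\log H|.$$

For Algorithm 1, Theorem 2 gives $\epsilon_i=\epsilon(x_i)$ with $\epsilon=\bar u-v$. Let $a_i$ be the mean value of $\epsilon$ over $B_H(x_i)$. By (19) and (21),

$$|\epsilon_i-a_i|\le CH\qquad\text{and}\qquad|\epsilon_i-a_i|\le CH^{2-d}\sigma(B_{2H}(x_i)).$$

Multiplying these bounds and summing gives $H^{d-2}\sum_i|\epsilon_i-a_i|^2\le CH$. Poincaré's inequality gives $H^{d-2}\sum|a_i-a_j|^2\le C|\epsilon|_1^2\le CH$, the sum being over the edges of the mesh. Thus $|\sum_i\epsilon_i\phi_i|_1^2\le CH$, and (3) and (22) complete the proof. □

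**Remark 1** Replacing $f$ by its mean values on the elements changes $u$ by at most $CH$ in the energy norm. The linear term in Algorithm 3 then requires only the numbers $\int_\tau\phi_iU_k$. Thus $O(H^{-d-2})$ stored numbers determine the quadratic program for all loads, however fine the structure of the obstacle is.

**Remark 2** Algorithm 3 does not need the $U_k$ exactly. Suppose that they are replaced by functions $U_k+d_k\in K$ whose energies for the loads $t_k$ exceed the minima by at most $H^6$.

Write the comparison function in the last proof as $\sum_k\Phi_kU_k$, where $0\le\Phi_k\le1$ is piecewise linear. By (3), $|\Phi_kd_k|_1\le CH^2$, and hence $|\langle\lambda_f-\Lambda_k,\Phi_kd_k\rangle|\le CH^2$. Since $U_k+(1-\Phi_k)d_k\in K$, we also have

$$-\langle\Lambda_k,\Phi_kd_k\rangle\le-\langle\Lambda_k,d_k\rangle\le H^6.$$

Summing over $k$ shows that the energy of the comparison function increases by at most $CH$. The estimate for $u_H$ is unchanged.

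## 6 Sharpness of the rates

**Theorem 5** *There are a continuous obstacle $\psi\in H_0^1(B)$ and a load $f$ such that, for $K=\{v\in H_0^1(B):v\ge\psi\}$ and all small $H$, every $w\in K_H$ and the solution $v$ of (9) satisfy*

$$\|u-w\|_{0,\infty}\ge cH,\qquad|u-w|_1\ge cH^{1/2},\qquad\|\bar u-v\|_{0,\infty}\ge cH,\qquad|\bar u-v|_1\ge cH^{1/2}.$$

*Proof.* In this proof, write $x=(s,x')$ with $s\in\mathbb R$. Let $T$ be the solution operator of the Dirichlet problem for $-\Delta$ on $B\setminus\{s=0\}$. Put

$$W=T1,\qquad W_0=\frac{(1-|x|^2)^+}{2d}-W,\qquad\psi=W_0-W.$$

For any load $g$, the function $W_0+Tg$ exceeds $\psi$ by $T(1+g)\ge0$. Its reaction in $B$ is $-\Delta T(1-g)-(1-g)$. This is nonpositive and annihilates $T(1+g)$. Hence $u_g=W_0+Tg$.

Take $f=\operatorname{sgn}s$. Then $U_k=W_0+t_kW$ and $u=W_0+fW$. By boundary regularity and Hopf's lemma, $c|s|\le W\le C|s|$ in $B_{3/4}$. In this ball, $\nu=\Delta W+1$ is a measure on $\{s=0\}$ with density between $c$ and $C$.

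Every $w\in K_H$ has the form $W_0+\vartheta W$, where $\vartheta$ is continuous and piecewise linear with $|\vartheta|\le1$. In particular $|\nabla\vartheta|\le C/H$. For each $|x'|<1/2$, we therefore have $|f-\vartheta|\ge1/2$ on a segment of length $cH$ on one side of $(0,x')$. Along this segment, $|u-w|$ rises from zero to at least $cH$. This proves the first estimate. The Cauchy–Schwarz inequality and integration over $x'$ prove the second.

Next, by Theorem 2, the function $q=v-\bar W_0$ satisfies

$$(q,\ \Delta q+\bar f)\in\{t(\bar W,\bar\nu):|t|\le1\}\quad\text{a.e.}$$

By symmetry and uniqueness, $q$ is odd in $s$. So is $\epsilon=\bar u-v=\rho_H*(fW)-q$.

Consider the slab $Q=\{H/4<s<H/2,\ |x'|<1/2\}$. In $Q$, the function $V=\bar\nu/\bar W$ lies between $cH^{-2}$ and $CH^{-2}$. Also $\rho_H*(fW)\ge cH$ there, because $W$ is even and $\rho$ is radially decreasing. Since $\Delta(fW)+f=0$ in $B$, we get

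$$-\Delta\epsilon+V\epsilon=V\,\rho_H*(fW)\ge c/H\quad\text{in }Q.$$

Test this with $\chi\in C_c^\infty(Q)$ such that $0\le\chi\le1$, $\int\chi\ge cH$ and $|\Delta\chi|\le CH^{-2}$. We obtain $\int_Q|\epsilon|\ge cH^2$, which gives the third estimate. Since $\epsilon$ vanishes on $\{s=0\}$,

$$|\epsilon|_1^2\ge cH^{-2}\int_Q\epsilon^2\ge cH.\qquad□$$

## 7 Conclusion

For the Laplacian with bounded loads, every obstacle acts at the scale $H$, up to an error $O(H)$, as a scalar monotone law that can be read off from constant loads. The same constant-load solutions give a coarse constraint decomposition that recovers the fine scales. No regularity, periodicity or separation of scales is needed.

These are approximation results, and we make no claim about the contraction factor of an iteration built on the coarse problems. The $O(1/H)$ constant-load problems must still be solved once at full resolution. The lower bounds apply to (9) and to $K_H$, not to all conceivable coarse problems. We do not know whether the logarithm in Theorem 4 is necessary. The proofs use the comparison principle and the two-phase estimate (13), so they do not cover rough diffusion coefficients or elasticity.
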